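\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\begin{document}
\title[Continuous Additive Entropies]{Continuous Additive Entropies over\\Countably Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We characterize the functionals of a probability distribution over
$\mathbb{Z}_+$ that do not depend on the labels of the symbols, are additive
for independent variables, and are continuous in total variation. No
monotonicity, mean-value rule or smoothness is assumed. On the open dense set
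of distributions with a unique most probable symbol, they are exactly the
limits, uniform on compact subsets, of superpositions of R\'enyi entropies of
complex orders $s$ with $\re s>1$. Real orders do not suffice. We also show
that if continuity is replaced by the requirement that a function of a random
variable never has larger entropy, then the finite-valued solutions are exactly
the positive mixtures of R\'enyi entropies of orders $\alpha\in(1,\infty]$ whose
mixing measure integrates $\alpha/(\alpha-1)$.
\end{abstract}
\maketitle

\section{Introduction}
R\'enyi \cite{renyi} was led to the entropies
\begin{equation}
 H_\alpha(\PP)=\frac{1}{1-\alpha}\log\sum_{n}p_n^\alpha
\end{equation}
by asking which measures of information are continuous, add up over independent
experiments, and obey a certain mean-value rule. Over a finite alphabet,
continuity is a mild requirement, met by every positive order. Over
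$\mathbb{Z}_+$ it is a severe one. Ho and Yeung \cite{ho} showed that Shannon
entropy is then discontinuous everywhere. Kova\v{c}evi\'c, Stanojevi\'c and
\v{S}enk \cite{kss} proved that $H_\alpha$ is continuous in total variation
precisely when $\alpha>1$, and that for $0<\alpha\le1$ it can jump by any
prescribed amount.

Their dichotomy concerns one family of functionals, and it suggests a question
about all of them: which additive measures of information are continuous over
an infinite alphabet? We show that all such measures are built from R\'enyi
entropies, provided that the order is allowed to be complex. The condition
$\alpha>1$ then becomes $\re s>1$.

To be precise, let $\Gamma$ be the space of distributions over $\mathbb{Z}_+$
with the total variation distance. By a \emph{functional} we mean a real-valued
function of $\PP$ that depends only on the multiset of nonzero masses. It is
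\emph{additive} if
\begin{equation}
 F(\PP\otimes\QQ)=F(\PP)+F(\QQ),
\end{equation}
where $\PP\otimes\QQ$ has masses $p_iq_j$. Let $\Gamma^\circ$ consist of the
distributions whose largest mass $p_{\max}$ occurs only once. This set is open,
dense and closed under products. Put $\zeta_\PP(s)=\sum_np_n^s$. The entropy
$H_s=(1-s)^{-1}\log\zeta_\PP(s)$ of complex order is multivalued, but the real
part of $(1-s)H_s$ is not, and we call
\begin{equation}
\label{eq_R}
 R_\varphi(\PP)=\int\varphi(s)\log|\zeta_\PP(s)|\,dA(s),
 \qquad \varphi\in C_c^\infty(\{\re s>1\}),
\end{equation}
a \emph{superposition of R\'enyi entropies}. Here $\varphi$ is real and $dA$ is
area measure. Our main result, Theorem \ref{th_main}, says that a functional on
$\Gamma^\circ$ is continuous and additive if and only if it is the limit of a
sequence of superpositions, uniformly on compact subsets of $\Gamma^\circ$.
This also describes the continuous additive functionals on $\Gamma$, since
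they are determined by their restrictions to $\Gamma^\circ$. The statement is
false for real orders alone (Proposition \ref{prop_real}).

The characterizations of entropy known to us all use a further structural
axiom. The classical ones use recursivity, a mean-value rule or subadditivity
\cite{aczel,afn}; see \cite{lazarev} for a recent example. The strongest modern
ones use monotonicity. It follows from the work of Mu, Pomatto, Strack and
Tamuz \cite{mpst} that over finite alphabets every additive Schur-concave
functional is a mixture of R\'enyi entropies. See also \cite{jensen,gour}, and
\cite{rubboli,verhagen} for conditional and multivariate versions. These proofs
compare large tensor powers in the majorization order, and so they do not apply
when monotonicity is dropped. The closest result without an order is Mattner's
theorem \cite{mattner} that the continuous additive functionals of real random
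variables with all moments are the linear combinations of cumulants. Our
functionals can be viewed as additive functionals of the law of $-\log p_X$.
But these laws do not form a convex set, because each mass occurs an integer
number of times, and overcoming this is a large part of the proof.

Section \ref{sec_complex} gives examples. In Section \ref{sec_frac} we extend
an arbitrary continuous additive functional to fractional multiplicities, and in
Section \ref{sec_lattice} we estimate it when the masses lie in a geometric
progression. The main theorem is proved in Section \ref{sec_main}. Section
\ref{sec_monotone} is much easier and builds on the finite-alphabet theory. It
identifies the functionals that do not increase when symbols are merged.

\section{Entropies of complex order}
\label{sec_complex}
Logarithms are natural, and we write $s=\sigma+it$. The function $\zeta_\PP$
may vanish at non-real points, so $\log|\zeta_\PP(s)|$ need not be finite for
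a fixed $s$. Averaging over $s$ removes this difficulty, by the following
standard estimate.
\begin{lemma}
\label{lem_log}
Let $\mathcal F$ be a family of analytic functions on an open half-plane, compact
for locally uniform convergence and not containing the zero function. Let $Q$ be
a closed rectangle in the half-plane. There are $c,C>0$ such that
\begin{equation}
 \int_Q\big|\log|f|-\log|g|\big|\,dA\le C\sup_Q|f-g|^c
 \qquad(f,g\in\mathcal F).
\end{equation}
Moreover, $\int_Q\big|\log|f|\big|\,dA$ is bounded on $\mathcal F$.
\end{lemma}
\begin{proof}
Given $f_0\in\mathcal F$, choose a slightly larger rectangle $Q'$ whose boundary
contains no zero of $f_0$. All $f$ near $f_0$ have the same number of zeros
$\rho_j$ in $Q'$, and $|f(s)/\prod_j(s-\rho_j)|$ is uniformly bounded below on
$\partial Q'$, hence on $Q'$. By compactness there are $k\ge1$ and $c_0>0$ such
that every $f\in\mathcal F$ satisfies $|f(s)|\ge c_0\prod_j|s-\rho_j|$ on $Q$,
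with at most $k$ factors. For $c=1/k$, H\"older's inequality shows that
$\int_Q|f|^{-c}dA$ is bounded. Since $\log(1+x)\le x^c/c$, we have
\[
 \big|\log|f|-\log|g|\big|\le c^{-1}|f-g|^c\big(|f|^{-c}+|g|^{-c}\big).
\]
This proves the first claim. For the second, adjoin the constant $1$ to
$\mathcal F$.
\end{proof}
\begin{proposition}
\label{prop_R}
Every $R_\varphi$ is a continuous additive functional on $\Gamma$.
\end{proposition}
\begin{proof}
Additivity follows from $\zeta_{\PP\otimes\QQ}=\zeta_\PP\zeta_\QQ$. For
$\sigma\ge1$ we have $|\zeta_\PP(s)-\zeta_\QQ(s)|\le|s|\sum_n|p_n-q_n|$, so
continuity follows by applying Lemma \ref{lem_log} to a convergent sequence
together with its limit.
\end{proof}
\begin{example}
Fix a real $\alpha>1$ and a compact set $K\subset\Gamma$. Since $|\zeta_\PP|\le1$
for $\sigma\ge1$ and $\zeta_\PP(\alpha)\ge p_{\max}^\alpha$, there is a disc
around $\alpha$ on which $\log|\zeta_\PP|$ is harmonic for all $\PP\in K$. A
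radial $\varphi$ supported in this disc, with integral $1/(1-\alpha)$, gives
$R_\varphi=H_\alpha$ on $K$. Derivatives of $\varphi$ give the derivatives of
$\log\zeta_\PP$ at $\alpha$.
\end{example}
\begin{example}
\label{ex_zeros}
For real $\Phi\in C_c^\infty(\{\re s>1\})$ and $\varphi=\Delta\Phi/2\pi$ we get
\begin{equation}
 R_\varphi(\PP)=\sum_{\rho:\ \zeta_\PP(\rho)=0}\Phi(\rho),
\end{equation}
with zeros counted by multiplicity. Such zeros do occur. For
$\PP=(\frac13,\frac16,\frac16,\frac16,\frac16)$ they are
$2+(2k+1)\pi i/\log2$, $k\in\mathbb Z$. These functionals vanish on all binary,
uniform and geometric distributions.
\end{example}

\section{Fractional multiplicities}
\label{sec_frac}
Let $F$ be a continuous additive functional on $\Gamma^\circ$. We will need to
evaluate it on functions such as $\zeta_\PP(s+\tau)$, in which the masses have
non-integer multiplicities. This section makes that possible.

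We identify a measure $f$ on $[0,\infty)$ with its transform
$f(s)=\int e^{-sx}df(x)$, and put $\norm f_\sigma=\int e^{-\sigma x}d|f|(x)$.
It has \emph{gap} $x_0$ if it has no mass in $(0,x_0)$. A \emph{series} is a
measure $f=\sum_xf_xe^{-sx}$ with locally finite support. Absolute values of
series, their positive and negative parts $f^\pm$, and inequalities between
them are understood coefficientwise.

Let $\mathcal S$ be the set of series $B$ with nonnegative integer coefficients,
constant term $1$ and $\norm B_1<\infty$. The formula
\begin{equation}
 Z_\PP(s)=\sum_n(p_n/p_{\max})^s
\end{equation}
identifies $\mathcal S$ with the decreasingly ordered members of $\Gamma^\circ$.
We write $F(Z_\PP)=F(\PP)$, so that $F(BB')=F(B)+F(B')$. For $0<b<1<C$ let
\[
 K(b,C)=\{B\in\mathcal S:\ \norm B_b\le C,\ B\text{ has gap }1/C\}.
\]
On this set $p_n/p_{\max}\le(C/n)^{1/b}$. By dominated convergence it is compact,
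and convergence in it implies locally uniform convergence of $B(s)$ for
$\sigma>b$.

Let $G_x=(1-e^{-sx})^{-1}$ be the series of a geometric distribution, and put
$\gamma(x)=F(G_x)$. This function is continuous for $x>0$. Since $F$ is
continuous and zero at the point mass, there is $\varepsilon>0$ such that
$|F|\le1$ whenever $p_{\max}\ge1-\varepsilon$. This applies to $G_x^n$ with
$n=\lfloor\varepsilon e^x\rfloor$, so $\gamma(x)=O(e^{-x})$ as $x\to\infty$.
With $\mu$ the M\"obius function, it follows that
\begin{equation}
 \psi(x)=\sum_{k\ge1}\frac{\mu(k)}{k}\,\gamma(kx)
\end{equation}
is also continuous for $x>0$ and is $O(e^{-x})$ at infinity.

Let $\mathcal G$ be the semigroup of functions $Be^\Lambda$ on $\sigma\ge1$, where
$B\in\mathcal S$ and $\Lambda$ is a real signed measure, supported away from $0$,
with $\norm\Lambda_1<\infty$.
\begin{lemma}
\label{lem_ext}
The formula $F(Be^\Lambda)=F(B)+\int\psi\,d\Lambda$ defines an additive extension
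of $F$ to $\mathcal G$, and hence to the group of quotients of members of
$\mathcal G$.
\end{lemma}
\begin{proof}
We only have to show that $B/B'=e^\Lambda$ implies
$F(B)-F(B')=\int\psi\,d\Lambda$. The formal series $B/B'$ has integer
coefficients and constant term $1$. Removing its terms one at a time, we can
write it as a formal product $\prod_xG_x^{a_x}$ with integer exponents. By
uniqueness of Laplace transforms, $\Lambda$ is the formal logarithm of $B/B'$.
Thus $\Lambda_x=\sum_ka_{x/k}/k$, and
\[
 a_x=\sum_k\frac{\mu(k)}k\Lambda_{x/k},\qquad
 \sum_x|a_x|e^{-x}\le\sum_y|\Lambda_y|\sum_{k\ge1}e^{-ky}<\infty .
\]
So $B_\pm=\prod_xG_x^{a_x^\pm}$ belong to $\mathcal S$ and are the total variation
limits of their partial products. From $BB_-=B'B_+$ and continuity we obtain
$F(B)-F(B')=\sum_xa_x\gamma(x)=\sum_y\Lambda_y\psi(y)$.
\end{proof}
Call a subset of $\mathcal G$ \emph{tame} if there are $0<b'<1<C'$ such that each
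of its members can be written as $Be^\Lambda$ with $B\in K(b',C')$, $\Lambda$
supported in $[1/C',\infty)$, and $\norm\Lambda_{b'}\le C'$.
\begin{lemma}
\label{lem_tame}
Let $\mathcal T$ be tame.
\begin{enumerate}
\item There are a compact set $K\subset\Gamma^\circ$ and a constant $C''$, both
independent of $F$, such that $\sup_{\mathcal T}|F|\le C''\max_K|F|$.
\item If $Z_n\in\mathcal T$, $Z\in\mathcal G$ and $Z_n(s)\to Z(s)$ for all real
$s\ge1$, then $F(Z_n)\to F(Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The distributions $G_x^{\lceil e^{b'x}\rceil}$, $x\ge1/C'$, tend to the point mass
as $x\to\infty$, so they have compact closure in $\Gamma^\circ$. Let $K$ be the
union of this closure and $K(b',C')$. Then $|\gamma(x)|\le e^{-b'x}\max_K|F|$ for
$x\ge1/C'$. The same holds for $\psi$ up to a constant factor, which gives (1).

For (2), write $Z_n=B_ne^{\Lambda_n}$. Every subsequence has a further
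subsequence along which $B_n\to B$ in $K(b',C')$ and
$e^{-b'x}d\Lambda_n\to e^{-b'x}d\Lambda$ in the weak-star topology of
$C_0([1/C',\infty))^*$. The functions $e^{(b'-s)x}$ and $e^{b'x}\psi(x)$ vanish
at infinity. Hence $Z=Be^\Lambda$, and $F(Z_n)\to F(Z)$ along this subsequence.
\end{proof}
The next lemma supplies tame sets. The device of multiplying a power series by
a zero-free function so as to make its coefficients integers is known from the
arithmetic of power series; see Harbater \cite{harbater}. We need a version that
also yields nonnegative coefficients, with bounds that do not depend on how
closely the exponents are spaced.

From now on, given $b\in(0,1)$, put $b_j=b+j(1-b)/4$ for $j=1,2,3$. For a real
or complex series $g$ and $0<\theta\le1$ let
\begin{equation}
 N_\theta(g)=\sum_x|g_x|^\theta e^{-b_1x},\qquad
 [g]_\theta=N_\theta(g)+\norm g_{b_1}.
\end{equation}
Both quantities are subadditive and submultiplicative. Call a series $Z$
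\emph{$C$-thin} if it has nonnegative real coefficients, constant term $1$,
gap $1/C$, and
\[
 \sum_{x:\,Z_x>0}(1+Z_x)e^{-bx}\le C .
\]
\begin{lemma}
\label{lem_round}
For every $b$ and $C$ there are $\theta\in(0,1]$ and $\eta\in(0,\frac12]$ with the
following property. The set $\mathcal T(b,C)$ of all $Z+g$, where $Z$ is $C$-thin
and $g$ is a real series supported in $[1/C,\infty)$ with $[g]_\theta\le\eta$, is
a tame subset of $\mathcal G$.
\end{lemma}
\begin{proof}
All constants in this proof depend only on $b$ and $C$. The additive monoid
$\mathcal M$ generated by the support of $Z$ satisfies
\[
 \sum_{x\in\mathcal M}e^{-bx}\le\prod_{x>0:\,Z_x>0}(1-e^{-bx})^{-1}\le C_1 .
\]
We first round $Z$. If $\Lambda$ is supported on $\mathcal M\setminus\{0\}$, the
coefficient of $Ze^\Lambda$ at $x$ is $\Lambda_x$ plus a quantity determined by
the earlier coefficients. So we can choose $\Lambda_x\in[0,1)$ successively in
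such a way that $A=Ze^\Lambda$ has integer coefficients. They are nonnegative,
$\norm\Lambda_b\le C_1$, and $\norm A_b\le Ce^{C_1}$.

Because of the gap, $\norm{A-1}_{\sigma_0}\le\frac12$ for some constant
$\sigma_0\ge1$. The series $R=\sum_{k\ge0}(A-1)^k$ is supported on $\mathcal M$
and satisfies $R_x\le2e^{\sigma_0x}$. Take $\theta=(b_1-b)/\sigma_0$. Since
$0\le e^\Lambda\le A\le R$, we have
\begin{equation}
\label{eq_NR}
 N_\theta(e^\Lambda)\le N_\theta(R)\le2C_1 .
\end{equation}
In particular, $g_1=ge^\Lambda$ satisfies $[g_1]_\theta=O(\eta)$.

Next we round $(Z+g)e^\Lambda=A+g_1$. We look for series $f$ and $d$ without
constant terms, the latter with integer coefficients, such that
\[
 (A+g_1)(1+f)=A+d,\quad\text{that is,}\quad d=f+\beta,\quad
 \beta=g_1+(A-1+g_1)f .
\]
The coefficient $\beta_x$ involves only the $f_y$ with $y<x$. Proceeding through
the locally finite monoid generated by the supports of $Z$ and $g$, let $d_x$ be
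an integer nearest to $\beta_x$. Then $|f_x|\le\min\{\frac12,|\beta_x|\}$. It
follows that $(2-A)|f|\le|g_1|(1+|f|)$. Multiplying by $R=(2-A)^{-1}$ and
iterating gives
\[
 |f|\le\sum_{k\ge1}(R|g_1|)^k .
\]
For small $\eta$, \eqref{eq_NR} yields $N_\theta(f)=O(\eta)$. As $|f_x|\le1$, we
also have $\norm f_{b_1}\le N_\theta(f)$, and therefore $\norm d_{b_1}=O(\eta)$.
Choose $\eta$ so that both norms are at most $\frac12$.

Finally we remove the negative coefficients. The series
\[
 B=\frac{A+d}{1-d^-}=1+(A-1+d^+)\sum_{k\ge0}(d^-)^k
\]
belongs to $\mathcal S$, and
$Z+g=B\exp\big(\log(1-d^-)-\log(1+f)-\Lambda\big)$. Both $B$ and the exponent have
gap $1/C$ and bounded norm $\norm\cdot_{b_1}$.
\end{proof}

\section{The lattice case}
\label{sec_lattice}
Fix $b$ and $C$. For small $h>0$, let $\mathcal T_h$ be the set of members of
$\mathcal T(b,C)$ supported on $h\mathbb Z$. These are power series in
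$u=e^{-hs}$, so they can be factored over their zeros. We use this to show that
$F$ acts on $\mathcal T_h$ as a linear function of $\log|Z|$, with a bound that
is polynomial in $1/h$. Constants in this section depend only on $b$, $C$ and $F$.

A $C$-thin series is at least $1$ on $[b_1,\infty)$ and has a uniformly bounded
derivative for $\sigma\ge b_1$. Also $\eta\le\frac12$, and the members of
$\mathcal T(b,C)$ tend uniformly to $1$ as $\sigma\to\infty$. Hence there are
constants $t_0>0$ and $\sigma_1>1$ such that all their zeros in $\sigma\ge b_1$
satisfy $|t|\ge t_0$ and $\sigma\le\sigma_1$.

Let $n=\lceil1/(Ch)\rceil$, so that $Z=1+O(u^n)$ for $Z\in\mathcal T_h$. We use
the Weierstrass factors
\begin{equation}
 E_\rho(s)=(1-v)\exp\sum_{j=1}^{n-1}\frac{v^j}{j},\qquad v=e^{h(\rho-s)},
\end{equation}
and their real versions $W_\rho=E_\rho E_{\bar\rho}$. These too are $1+O(u^n)$.
\begin{lemma}
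\label{lem_W}
There is a constant $D_0$ such that the following holds for small $h$. For
$0\le\re\rho\le\sigma_1$ and $t_0\le|\im\rho|\le\pi/h$, the function $W_\rho$ is a
quotient of members of $\mathcal G$. The value $F(W_\rho)$ is continuous in
$\rho$ and is $O(h^{-D_0})$.
\end{lemma}
\begin{proof}
If $\re\rho=0$, then $\log E_\rho=-\sum_{j\ge n}v^j/j$ has gap $1/C$ and
$\norm{\log E_\rho}_1=O(1)$. So $W_\rho\in\mathcal G$ and $F(W_\rho)=O(1)$. We
reach the other values of $\rho$ by small steps.

Since $ht_0\le h|\im\rho|\le\pi$, there is an integer $k\ge n$ with $kh=O(1)$ and
$\cos(kh\im\rho)\le0$. With $x=kh$, the trinomial
\begin{equation}
\label{eq_q}
 q=(1-e^{x(\rho-s)})(1-e^{x(\bar\rho-s)})
\end{equation}
has nonnegative coefficients, and is $C_2$-thin for a constant $C_2\ge C$. For
complex $|\varepsilon|\le1$ and $|u|\le1$, the powers $v^j$ with $j\le k$ are
bounded, and so
\begin{align*}
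 (1-v^k)\frac{E_{\rho+\varepsilon}}{E_\rho}
 &=\Big(1-v^k-(e^{h\varepsilon}-1)\sum_{j=1}^{k}v^j\Big)
   \exp\sum_{j=1}^{n-1}\frac{(e^{jh\varepsilon}-1)v^j}{j}\\
 &=1-v^k+O(|\varepsilon|).
\end{align*}
Thus $qW_{\rho+\varepsilon}/W_\rho=q+g$, where $g$ is an entire function of $u$
with real coefficients, is divisible by $u^n$, and is $O(|\varepsilon|)$ on the
unit disc. Let $\theta$ be the exponent given by Lemma \ref{lem_round} for $C_2$.
Cauchy's estimate gives $[g]_\theta=O(|\varepsilon|^\theta/h)$. So for
$|\varepsilon|\le h^{2/\theta}$ and small $h$, both $q$ and $q+g$ lie in
$\mathcal T(b,C_2)$. By Lemma \ref{lem_tame},
\[
 F(W_{\rho+\varepsilon}/W_\rho)=F(q+g)-F(q)
\]
is $O(1)$, and it tends to zero with $\varepsilon$. Any admissible $\rho$ is
reached from the imaginary axis in $O(h^{-2/\theta})$ horizontal steps.
\end{proof}
Let $\Omega_h=\{b_2\le\sigma\le\sigma_1,\ -\pi/h<t\le\pi/h\}$. We give
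$\mathcal T_h$ the topology of locally uniform convergence on $\sigma>b_1$. By
Lemma \ref{lem_tame}, $F$ is bounded and continuous on it.
\begin{proposition}
\label{prop_lattice}
There is a constant $D$ such that the following holds for small $h$. Let $\nu$
be a finite complex Borel measure on $\mathcal T_h$ for which
$V(s)=\int\log|Z(s)|\,d\nu(Z)$ converges absolutely and is smooth on
$\sigma>b_1$. Then
\begin{equation}
 \Big|\int F\,d\nu\Big|\le h^{-D}\sup_{\Omega_h}\big(|V|+|\Delta V|\big).
\end{equation}
\end{proposition}
\begin{proof}
Denote the supremum by $S$. For $Z\in\mathcal T_h$, let $\rho$ run through the
zeros of $Z$ in $\Omega_h$, with multiplicity. For fixed $h$ their number is
bounded, by Jensen's formula. The zeros in the variable $u$ are symmetric under
conjugation, so
\[
 Z^2=e^\Lambda\prod_\rho W_\rho,\qquad\Lambda=\sum_{j\ge n}\lambda_ju^j,
\]
where $\Lambda$ is analytic for $|u|<e^{-hb_2}$ and has real coefficients. Hence
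\begin{equation}
\label{eq_factor}
 2F(Z)=\sum_\rho F(W_\rho)+\sum_{j\ge n}\lambda_j\psi(jh).
\end{equation}
The counting measure of the zeros is $\Delta\log|Z|/2\pi$, so its integral with
respect to $\nu$ is $\Delta V\,dA/2\pi$. This measure vanishes for $|t|<t_0$,
and $\Omega_h$ has area $O(1/h)$. By Lemma \ref{lem_W}, the first sum in
\eqref{eq_factor} therefore integrates to $O(h^{-D_0-1}S)$.

For the second sum, let $\langle\cdot\rangle$ denote the mean over a period of
the line $\sigma=b_3$. Then
\[
 \lambda_j=2e^{jhb_3}\Big\langle e^{ijht}
 \Big(2\log|Z|-\sum_\rho\log|W_\rho|\Big)\Big\rangle .
\]
The mean of $\big|\log|W_\rho|\big|$ is $O(\log(1/h))$, directly from the
definition. The mean of $\big|\log|Z|\big|$ is $O(1)$, since $Z$ is bounded and
$\langle\log|Z|\rangle\ge0$. So Fubini's theorem applies and gives
$\int\lambda_j\,d\nu=O(e^{jhb_3}h^{-2}S)$. Since
$\sum_{j\ge n}e^{jhb_3}|\psi(jh)|=O(1/h)$, the second sum integrates to
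$O(h^{-3}S)$.
\end{proof}

\section{Continuous additive functionals}
\label{sec_main}
We now show that $F$ satisfies every averaged linear relation that the entropies
of complex order satisfy. Moving the masses to a lattice preserves such a
relation approximately for moderate $|t|$, but destroys it when $|t|$ is
comparable to $1/h$. To suppress the latter range we shift the order by an
amount $ze^{-\delta s}$ that rotates slowly with $t$. A continuous functional
hardly distinguishes this from the constant shift $z$, whereas averaging over
$\delta$ and $\arg z$ cancels the contribution of large $|t|$.
\begin{proposition}
\label{prop_relation}
Let $F$ be continuous and additive on $\Gamma^\circ$, and let $m$ be a finite
signed Borel measure on $K(b,C)$ such that
\begin{equation}
\label{eq_relation}
 \iint\varphi(s)\log|B(s)|\,dA(s)\,dm(B)=0
 \quad\text{for all }\varphi\in C_c^\infty(\{\re s>b\}).
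\end{equation}
Then $\int F\,dm=0$.
\end{proposition}
\begin{proof}
Let $\mathcal T=\mathcal T(b,8C^2)$. Below, $\theta$, $\eta$, $\sigma_1$, $D$ and
$\mathcal T_h$ refer to this set.

\emph{Step 1: approximation on a lattice.} Fix an integer $\ell$, to be chosen at
the end. Let $M$ be a large integer and $h=M^{-2}$. Write each exponent $x>0$ as
$x=x'+\xi/M$, where $x'=h\lfloor x/h\rfloor$ and $0\le\xi<1/M$. For $B\in K(b,C)$,
let $B^h_0$ be obtained by replacing each term $e^{-sx}$ with $e^{-sx'}$. Let
$B^h$ be obtained by replacing it instead with
\begin{equation}
\label{eq_interp}
 e^{-sx'}\sum_{j=0}^{\ell}\binom{\xi}{j}\big(e^{-s/M}-1\big)^j
 =\sum_{j=0}^\ell c_je^{-s(x'+j/M)} .
\end{equation}
Here $c_0-1,c_1,\dots,c_\ell$ are $O_\ell(1/M)$. Both series are supported on
$h\mathbb Z$. For large $M$ they have gap $1/(2C)$ and norm $\norm\cdot_b$ at
most $2C$. The binomial series gives
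\begin{equation}
\label{eq_error}
 |B^h(s)-B(s)|=O_\ell(M^{-\ell/2})\qquad(\sigma\ge b,\ |s|\le2\sqrt M).
\end{equation}

\emph{Step 2: shifts of the order.} For a complex series $Y$ write
$Y^*(s)=\overline{Y(\bar s)}$. We claim that there is $\epsilon>0$, depending
only on $b$ and $C$, such that for $M$ large in terms of $\ell$ all the series
\begin{equation}
\label{eq_Y}
 Y(s)=B^h(s+r+w+ze^{-\delta s}),\qquad r,\delta\ge0,\quad|w|,|z|\le\epsilon,
\end{equation}
satisfy $YY^*\in\mathcal T$, and that the same holds with $B$ in place of $B^h$.

Assume $6\epsilon\le b_1-b$. By Cauchy's estimate on the circle $|y|=2$, the
coefficient of $y^j$ in $e^{-x(w+zy)}-1$ is at most
$2^{-j}\,3x\epsilon\,e^{3x\epsilon}$ in modulus. Consequently
\[
 \Big[e^{-x(s+r)}\big(e^{-x(w+ze^{-\delta s})}-1\big)\Big]_\theta
 =O(\epsilon^\theta e^{-bx}),
\]
uniformly in $r$ and $\delta$. Put $Y_0(s)=B_0^h(s+r)$. Summing over the terms of
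$B$, with multiplicity, and using \eqref{eq_interp}, we get
\[
 [Y-Y_0]_\theta=O(\epsilon^\theta)+O_\ell(M^{-\theta}),\qquad[Y_0]_\theta=O(1).
\]
The first bound then also holds for $[YY^*-Y_0^2]_\theta$. The series $Y_0^2$ is
$8C^2$-thin, because it is dominated by the integer series $(B_0^h)^2$. This
proves the claim for $B^h$. For $B$ the same estimates apply with
$Y_0(s)=B(s+r)$.

Taking $\delta=0$, we can now define
\begin{equation}
 \Psi(\tau)=\int F\big(B(\cdot+\tau)B(\cdot+\bar\tau)\big)\,dm(B)
\end{equation}
for all complex $\tau$ within distance $2\epsilon$ of $[0,\infty)$. By Lemma
\ref{lem_tame} and dominated convergence, $\Psi$ is real and continuous, and
\begin{equation}
\label{eq_ends}
 \Psi(0)=2\int F\,dm,\qquad\lim_{r\to+\infty}\Psi(r)=0 .
\end{equation}
Let $\Sigma$ be the open $\epsilon$-neighborhood of $[0,\infty)$. We will show
that
\begin{equation}
\label{eq_J}
 J:=\int\!\!\int_0^{2\pi}\kappa(\tau)\,e^{-i\omega}\,
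 \Psi(\tau+ae^{i\omega})\,d\omega\,dA(\tau)=0
\end{equation}
for every real $\kappa\in C_c^\infty(\Sigma)$ and $0<a\le\epsilon$. This will
finish the proof. Indeed, moving the shift onto $\kappa$, dividing by $a$ and
letting $a\to0$ gives $\int\Psi\,(\partial\kappa/\partial\tau)\,dA=0$. Since
$\Psi$ is real, both of its partial derivatives vanish in the sense of
distributions. So $\Psi$ is constant on $\Sigma$, and \eqref{eq_ends} gives
$\int F\,dm=0$.

\emph{Step 3: averaging.} Fix $\kappa$ and $a$. Let $\delta_0=M^{-1/4}$, and fix a
nonzero smooth function $\chi\ge0$ supported in $(0,1)$. For
$\delta\in h\mathbb Z$ let $w_\delta$ be proportional to $\chi(\delta/\delta_0)$,
with $\sum_\delta w_\delta=1$. Let $\nu_h$ be the image of the complex measure
$w_\delta\,\kappa(\tau)e^{-i\omega}\,d\omega\,dA(\tau)\,dm(B)$ under the Borel map
\[
 (\delta,\omega,\tau,B)\mapsto YY^*,\qquad
 Y(s)=B^h(s+\tau+ae^{i\omega}e^{-\delta s}).
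\]
By Step 2, $\nu_h$ is a measure on $\mathcal T_h$. As $M\to\infty$ we have
$Y(s)\to B(s+\tau+ae^{i\omega})$ for each real $s\ge1$, uniformly in
$\delta\le\delta_0$. Lemma \ref{lem_tame} and dominated convergence give
\begin{equation}
\label{eq_limit}
 \lim_{M\to\infty}\int F\,d\nu_h=J .
\end{equation}
On the other hand, for $\sigma>b_1$ we have
$\int\log|Z(s)|\,d\nu_h(Z)=V_1(s)+V_1(\bar s)$, where
\begin{align*}
 V_1(s)&=\sum_\delta w_\delta\int_0^{2\pi}e^{-i\omega}\,
   U(s+ae^{i\omega}e^{-\delta s})\,d\omega,\\
 U(s)&=\iint\kappa(\tau)\log|B^h(s+\tau)|\,dA(\tau)\,dm(B).
\end{align*}

\emph{Step 4: the size of $V_1$.} All vertical translates of $B$ and $B^h$ belong
to the compact family of analytic functions $f$ on $\sigma>b$ that satisfy
$|f(s)-1|\le2Ce^{-(\sigma-b)/(2C)}$. Apply Lemma \ref{lem_log} to this family,
letting derivatives fall on $\kappa$. It shows that the above integrals converge
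absolutely, that $U$ and $V_1$ are smooth, and that every derivative of $U$ is
bounded on the strip $b_1\le\sigma\le\sigma_1+1$, uniformly in $M$.

By \eqref{eq_relation}, $U$ would vanish if $B^h$ were replaced by $B$. So the same
lemma and \eqref{eq_error} show that $U$ and its first two derivatives are
$O_\ell(M^{-c\ell/2})$ on the part of the strip where $|t|\le\sqrt M+1$. The
exponent $c>0$ does not depend on $\ell$. Therefore
\begin{equation}
\label{eq_low}
 |V_1|+|\Delta V_1|=O_\ell(M^{-c\ell/2})
 \qquad(b_2\le\sigma\le\sigma_1,\ |t|\le\sqrt M).
\end{equation}
For larger $|t|$, substitute $\omega+\delta t$ for $\omega$ to get
\[
 V_1(s)=\sum_\delta w_\delta\,e^{-i\delta t}\int_0^{2\pi}e^{-i\omega}\,
 U(s+ae^{i\omega}e^{-\delta\sigma})\,d\omega .
\]
Thus both $V_1$ and $\Delta V_1$ have the form
$\sum_\delta w_\delta e^{-i\delta t}I(s,\delta)$, where $I$ and each of its
derivatives in $\delta\in[0,1]$ are bounded uniformly in $t$ and $M$. The $k$-th
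difference of $w_\delta I(s,\delta)$ with step $h$ is $O_k((h/\delta_0)^{k+1})$,
and it is nonzero at $O_k(\delta_0/h)$ points. Also
$|1-e^{-iht}|\ge2h|t|/\pi$ for $|t|\le\pi/h$. Summing by parts $k$ times gives
\begin{equation}
\label{eq_high}
 |V_1|+|\Delta V_1|=O_k\big((\delta_0|t|)^{-k}\big)=O_k(M^{-k/4})
\end{equation}
for $b_2\le\sigma\le\sigma_1$ and $\sqrt M\le|t|\le\pi/h$.

By \eqref{eq_low}, \eqref{eq_high} and Proposition \ref{prop_lattice},
\[
 \Big|\int F\,d\nu_h\Big|\le M^{2D}\,O_{k,\ell}\big(M^{-c\ell/2}+M^{-k/4}\big).
\]
Neither $D$ nor $c$ depends on $\ell$ or $k$. Choosing $\ell>4D/c$ and $k>8D$, we
conclude from \eqref{eq_limit} that $J=0$. This proves \eqref{eq_J}.
\end{proof}
The main result now follows by duality.
\begin{theorem}
\label{th_main}
A functional $F$ on $\Gamma^\circ$ is continuous and additive if and only if there
are real $\varphi_j\in C_c^\infty(\{\re s>1\})$ such that
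\begin{equation}
\label{eq_main}
 F(\PP)=\lim_{j\to\infty}\int\varphi_j(s)\log\Big|\sum_np_n^s\Big|\,dA(s)
\end{equation}
uniformly on every compact subset of $\Gamma^\circ$. A continuous functional on
$\Gamma$ is additive if and only if its restriction to $\Gamma^\circ$ has this
form.
\end{theorem}
\begin{proof}
A limit as in \eqref{eq_main} is additive and sequentially continuous, by
Proposition \ref{prop_R}. The last sentence of the theorem follows from the first,
because $\Gamma^\circ$ is dense and $\otimes$ is continuous.

Suppose then that $F$ is continuous and additive on $\Gamma^\circ$. The functions
$B\mapsto\int\varphi\log|B|\,dA$, with $\varphi\in C_c^\infty(\{\re s>b\})$, form
a linear space of continuous functions on $K(b,C)$. By Proposition
\ref{prop_relation} and the Hahn--Banach and Riesz theorems, $F$ lies in its
uniform closure.

For $j\ge2$, let $\Gamma^\circ_j$ be the set of $\PP\in\Gamma^\circ$ for which
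$p_{\max}\ge1/j$ and $Z_\PP$ has gap $1/j$. Each compact subset of $\Gamma^\circ$
lies in $\Gamma^\circ_j$ for all large $j$. Put $b=1-1/j$, and let $\PP^{[j]}$ be
the distribution with masses proportional to $p_n^{1/b}$. Its series is
$Z_\PP(s/b)$, which belongs to $K(b,j)$ when $\PP\in\Gamma^\circ_j$. After a
change of variable we therefore obtain
$\tilde\varphi_j\in C_c^\infty(\{\re s>1\})$ with
\begin{equation}
\label{eq_approx}
 \Big|F(\PP^{[j]})-\int\tilde\varphi_j\log|Z_\PP|\,dA\Big|\le\frac1j
 \qquad(\PP\in\Gamma^\circ_j).
\end{equation}
If $\PP_j\to\PP$, then $\PP_j^{[j]}\to\PP$, by the lemmas of Fatou and Scheff\'e.
Hence $F(\PP^{[j]})\to F(\PP)$ uniformly on compact subsets of $\Gamma^\circ$.

It remains to pass from $Z_\PP$ to $\zeta_\PP$. We have
\begin{equation}
\label{eq_normal}
 \log|\zeta_\PP(s)|=\sigma\log p_{\max}+\log|Z_\PP(s)|,
\end{equation}
so the integral in \eqref{eq_approx} is $R_{\tilde\varphi_j}$ plus a multiple of
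$\log p_{\max}$. On $\Gamma^\circ_j$ we have
$|Z_\PP(s)-1|\le je^{-(\sigma-1)/j}$. Take $\varphi\ge0$ supported far to the
right, with $\int\sigma\varphi\,dA=1$. By \eqref{eq_normal}, $R_\varphi$ then
approximates $\log p_{\max}$ uniformly on $\Gamma^\circ_j$, as closely as we
please. Adding a suitable multiple of $\varphi$ to $\tilde\varphi_j$ gives
$\varphi_j$.
\end{proof}
One might hope that the complex orders could be eliminated by analytic
continuation. They cannot.
\begin{proposition}
\label{prop_real}
There are a continuous additive functional $F$ on $\Gamma$ and a compact set
$K\subset\Gamma^\circ$ such that $F$ is not a uniform limit on $K$ of linear
combinations of the $H_\alpha$, $1<\alpha\le\infty$.
\end{proposition}
\begin{proof}
For $\rho$ in the disc $|\rho-(2+\pi i)|\le\frac12$, let $q_\rho$ be the trinomial
\eqref{eq_q} with $x=1$. These trinomials form a tame set by Lemma
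\ref{lem_round}. Let $K$ be the compact set given by Lemma \ref{lem_tame}(1).

The extension of $(1-\alpha)H_\alpha$ to $\mathcal G$ is
$\log Z(\alpha)-\alpha\log Z(1)$, and that of $H_\infty$ is $\log Z(1)$. For
$Z=q_\rho$ these are harmonic functions of $\rho$. By Lemma \ref{lem_tame}(1),
$F(q_\rho)$ is therefore harmonic inside the disc for every continuous additive
$F$ that is a uniform limit on $K$ of their linear combinations.

Now take $F$ from Example \ref{ex_zeros}, with $\Phi$ nonzero, radial about
$2+\pi i$, and supported inside the disc. Then $\gamma=\psi=0$, so the extension
of $F$ is still the sum of $\Phi$ over the zeros. Hence
$F(q_\rho)=\Phi(\rho)+\Phi(\bar\rho+2\pi i)=2\Phi(\rho)$, which is not harmonic.
\end{proof}
Shannon entropy and the orders below $1$ reappear if we restrict the region of
convergence, in the sense of \cite{kss}, and exclude the jumps found there. For
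$0<a<1$ let $\Gamma_a=\{\PP:H_a(\PP)<\infty\}$, with the metric
$\sum_n|p_n-q_n|+|H_a(\PP)-H_a(\QQ)|$.
\begin{theorem}
\label{th_region}
Theorem \ref{th_main} remains true if $\Gamma$ is replaced by $\Gamma_a$,
$\Gamma^\circ$ by $\Gamma_a\cap\Gamma^\circ$, and $\re s>1$ by $\re s>a$.
\end{theorem}
\begin{proof}
The map $\PP\mapsto(p_n^a/\zeta_\PP(a))_n$ is a bijection from $\Gamma_a$ to
$\Gamma$ that respects products and uniqueness of the largest mass. It is a
homeomorphism, by Scheff\'e's lemma and the continuity of $H_{1/a}$. It sends
$Z_\PP(s)$ to $Z_\PP(as)$. So \eqref{eq_approx} shows that a continuous additive
functional is a limit of integrals of $\log|Z_\PP|$ against test functions on
$\re s>a$, and we pass to $\zeta_\PP$ by \eqref{eq_normal} as before. Conversely,
convergence in $\Gamma_a$ implies locally uniform convergence of $\zeta_\PP$ on
$\re s>a$, by Vitali's theorem. So the superpositions are continuous by Lemma
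\ref{lem_log}.
\end{proof}

\section{The monotone case}
\label{sec_monotone}
Finally we ask which additive functionals obey the most basic form of data
processing. Write $F(X)$ for the value of $F$ at the distribution of $X$.
Monotonicity under deterministic maps was considered over finite alphabets by
Fritz \cite{fritz}. It is a weaker assumption than Schur concavity, but over
$\mathbb Z_+$ it is enough, and it even makes continuity automatic.
\begin{theorem}
\label{th_monotone}
A functional $F:\Gamma\to\mathbb R$ is additive and satisfies $F(f(X))\le F(X)$
for all $X$ and all functions $f$ if and only if
\begin{equation}
\label{eq_mixture}
 F(\PP)=\int_{(1,\infty]}H_\alpha(\PP)\,d\lambda(\alpha)
\end{equation}
for a positive Borel measure $\lambda$ with
$\int\frac{\alpha}{\alpha-1}\,d\lambda<\infty$. Every such functional is
continuous.
\end{theorem}
Here $\alpha/(\alpha-1)$ is read as $1$ at $\alpha=\infty$. For finitely supported
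distributions, write $\PP\prec\QQ$ if $\QQ$ majorizes $\PP$, that is, if
$\sum_i\min\{p_i,y\}\ge\sum_j\min\{q_j,y\}$ for all $y>0$. We use the following
theorem of Jensen \cite{jensen}: if $\PP$ and $\QQ$ are finitely supported and
$H_\alpha(\PP)>H_\alpha(\QQ)$ for all $\alpha\in[0,\infty]$, then
$\PP^{\otimes n}\prec\QQ^{\otimes n}$ for all large $n$.
\begin{proof}
For $\alpha>1$ we have $H_\alpha\le\frac\alpha{\alpha-1}H_\infty$. So
\eqref{eq_mixture} is finite, and it is continuous by dominated convergence and
the continuity of each $H_\alpha$. It is clearly additive and monotone.

Conversely, let $F$ be additive and monotone, and hence nonnegative. We first
recall a fact due to Li \cite{li}: if $\PP\prec\QQ$, then $\QQ$ can be obtained by
merging the masses $p_i2^{-k}$, $k\ge1$. To see this, place these masses in
decreasing order into bins of sizes $q_j$, each into any bin with enough room. If
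a mass $y$ does not fit, the total free room is at most $\sum_j\min\{q_j,y\}$. But
the unplaced part of each $p_i$ is at least $\min\{p_i,y\}$, and for the current
index it is $2y$. As the free room equals the unplaced mass, this contradicts
$\PP\prec\QQ$. So all masses are placed, and they fill the bins exactly.

Thus $\PP\prec\QQ$ implies $F(\QQ)\le F(\PP)+F(\frac12,\frac14,\dots)$. Suppose
that $\PP$ and $\QQ$ are finitely supported with $H_\alpha(\PP)\ge H_\alpha(\QQ)$
for all $\alpha$. Apply Jensen's theorem to
$\PP^{\otimes k}\otimes(\frac12,\frac12)$ and $\QQ^{\otimes k}$. Letting
$n\to\infty$ and then $k\to\infty$, we get $F(\PP)\ge F(\QQ)$.

We now argue as in \cite{mpst}. The rule
$H_\bullet(\PP)-H_\bullet(\QQ)\mapsto F(\PP)-F(\QQ)$ is a well-defined positive
homomorphism on a subgroup of $C[0,\infty]$ containing the constant $\log2$. It
extends to the rational span, then by continuity to the closure of that span, and
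then by the Hahn--Banach theorem to a positive linear functional on
$C[0,\infty]$. Hence $F=\int H_\alpha\,d\lambda$ on finitely supported
distributions, for some finite positive measure $\lambda$ on $[0,\infty]$.

Next, $F(T_k)\to0$ whenever the largest mass of $T_k$ tends to $1$. Otherwise,
along a subsequence, $F(T_k)\ge\varepsilon>0$ and the remaining masses have a
finite total. Take these $T_k$ independent. By the Borel--Cantelli lemma the whole
sequence is a countably valued random variable, and its value under $F$ is at
least $n\varepsilon$ for every $n$, which is impossible.

In particular, $F$ is bounded on the distributions
$(1-\varepsilon,\frac\varepsilon n,\dots,\frac\varepsilon n)$ for some fixed
$\varepsilon\in(0,\frac12)$. As $n\to\infty$, their entropies tend to $\infty$ for
$\alpha\le1$ and to $\frac\alpha{\alpha-1}\log\frac1{1-\varepsilon}$ for
$\alpha>1$. Fatou's lemma gives $\lambda([0,1])=0$ and
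$\int\frac\alpha{\alpha-1}\,d\lambda<\infty$.

Finally let $X$ have an arbitrary distribution $\PP$. For large $k$, let $Y_k$ have
the distribution of $X$ given $X\le k$, and let $T_k$ be independent of $Y_k$ and
distributed as $\max\{X,k\}$. The variable equal to $Y_k$ when $T_k=k$, and to
$T_k$ otherwise, has distribution $\PP$. Therefore
\[
 F(\min\{X,k\})\le F(X)\le F(Y_k)+F(T_k).
\]
Both bounds tend to $\int H_\alpha(\PP)\,d\lambda$, by the continuity of
\eqref{eq_mixture}.
\end{proof}

\section{Conclusions}
Over a countably infinite alphabet, additivity and continuity alone lead to
R\'enyi entropies. By Theorem \ref{th_main}, the continuous additive functionals
on $\Gamma^\circ$ are exactly the limits of superpositions of the orders in the
half-plane $\re s>1$, whose real points are the continuous orders found in
\cite{kss}. Non-real orders are unavoidable because such a functional can depend
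on the zeros of $\sum_np_n^s$. Data processing rules this out and leaves the
positive mixtures of Theorem \ref{th_monotone}. One point remains open. When $F$
is continuous on all of $\Gamma$, its values at distributions with several largest
masses are determined by continuity, but we do not know whether the approximation
\eqref{eq_main} can be made uniform on compact sets that contain such
distributions.

\end{document}
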